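\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{reduction}[theorem]{Reduction}
\newtheorem{definition}{Definition}[section]

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sieve}{\texttt{Sieve}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\polylog}{polylog}

\title{Streaming Maximization for $k$-Extendible Systems:\\ Optimal Space and the Exact Ratio for Every $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-pass algorithms for finding a maximum weight independent set of a $k$-extendible system. Feldman and Haba (2019) obtained an $O(k\log k)$-approximation in $O(\rho(\log k+\log\rho))$ space, where $\rho$ is the largest size of an independent set. We improve both the space and the ratio to their optimal values. For every constant $\eps>0$, our deterministic algorithm uses $O(\rho)$ space, knows neither $k$ nor $\rho$, and has approximation ratio $(1+\eps)\alpha_k$, where
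\[
\alpha_k = k\cdot\inf_{r>1}\frac{(r+k-1)\ln r}{r-1}\enspace.
\]
For every fixed $k\ge2$, we show that any ratio below $\alpha_k$ requires $\Omega(n)$ bits of memory on streams of $n$ elements, even when $\rho$ is a constant. Thus, the best semi-streaming ratio is $4$ for $k=2$, about $8.24$ for $k=3$, and so on. If $k$ and $\rho$ are known in advance, the space drops further to $O(1+\rho/(k\log k))$, which is again optimal.

\medskip
\noindent\textbf{Keywords:} $k$-extendible systems, streaming, space complexity, greedy algorithms, lower bounds
\end{abstract}

\section{Introduction}\label{sec:intro}

Weighted matching, set packing and matroid intersection all ask for a heavy member of a down-closed family of sets. For each of them, scanning the elements from heavy to light and keeping whatever fits gives a provable guarantee. Jenkyns~\cite{J76} and Korte and Hausmann~\cite{KH78} explained this by showing that this greedy algorithm is a $k$-approximation on every \emph{$k$-set system}. Mestre~\cite{M06} later identified the subclass of \emph{$k$-extendible systems}, in which, roughly speaking, an element can be inserted into a solution at the price of $k$ deletions. This subclass contains all the examples above, and the ratio $k$ cannot be improved on it in polynomial time~\cite{FHK17}.

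An algorithm that reads its input once, in an adversarial order, cannot sort it. Such an algorithm is judged by two quantities: its approximation ratio, and its space relative to the largest size $\rho$ of a feasible set. Crouch and Stubbs~\cite{CS14} obtained the ratio $(1+\eps)k^2$ in space nearly linear in $\rho$. Feldman and Haba~\cite{FH19} improved the ratio for $k$-extendible systems to $O(k\log k)$, using $O(\rho(\log k+\log\rho))$ space. (Their analysis gives $8k\log_2k$ when $k$ is a power of $2$.) Haba et al.~\cite{HKFK20} extended the $O(k\log k)$ guarantee to submodular objectives, and the recent overview of Buchbinder et al.~\cite[Table~1]{BFLS26} still lists it as the best ratio for linear ones. These algorithms keep one solution for each of logarithmically many weight scales, so they can use a logarithmic factor more space than any feasible set occupies.

In this paper we remove the logarithmic factor from the space, and we determine the best ratio for each value of $k$. This ratio is
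\begin{equation}\label{eq:alpha}
\alpha_k \triangleq k\cdot\inf_{r>1}\frac{(r+k-1)\ln r}{r-1}\enspace.
\end{equation}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$ there is a deterministic polynomial time single-pass algorithm that, for every $k\ge1$, is a $(1+\eps)\alpha_k$-approximation for maximum weight independent set in $k$-extendible systems. The algorithm is given neither $k$ nor $\rho$. If an element or a number occupies constant space, its space complexity is $O(\rho\,\eps^{-2}\log(2/\eps))$.
\end{theorem}

We have $\alpha_k=(1+o(1))k\ln k$, and $\alpha_k<k^2$ for all $k\ge3$. Some values, rounded for $k\ge3$, are as follows.
\begin{center}
\begin{tabular}{c|cccccc}
$k$ & 1 & 2 & 3 & 4 & 5 & 10\\\hline
$\alpha_k$ & 1 & 4 & 8.24 & 12.9 & 17.8 & 45.6
\end{tabular}
\end{center}
Our second theorem shows that none of these numbers can be lowered. It places no restriction on the running time, on the number of oracle queries, or on the way the memory is encoded.

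\begin{theorem}\label{thm:lower}
For every integer $k\ge2$ and every $1\le\alpha<\alpha_k$, a randomized single-pass $\alpha$-approximation algorithm for maximum weight independent set in $k$-extendible systems needs $\Omega(n)$ bits of memory on streams of $n$ elements. This holds even if $\rho=O(1)$ and every element and weight is described by $O(\log n)$ bits. The hidden constants depend only on $k$ and $\alpha$.
\end{theorem}

In particular, the ratio $4+\eps$ of~\cite{CS14} is optimal for $2$-extendible systems, and the $O(k)$ ratio asked about in~\cite{FH19} is unattainable.

The space in Theorem~\ref{thm:main} is optimal for constant $\eps$, up to a factor independent of $k$, because an algorithm with no information about $\rho$ must hold $\rho$ elements (Observation~\ref{obs:space}). Given such information, one can go below the size of the optimal solution.

\begin{theorem}\label{thm:known}
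If $k$ and an upper bound $\bar\rho\ge\rho$ are given in advance, then the ratio $(1+\eps)\alpha_k$ is achieved by a deterministic polynomial time single-pass algorithm of space complexity
\[
O\left(\Big(1+\frac{\bar\rho}{k\ln(ek)}\Big)\,\eps^{-2}\log(2/\eps)\right)\enspace.
\]
\end{theorem}

For constant $\eps$, this matches the space needed just to hold the output.

\subsection{Additional Related Work}

Semi-streaming $O(k)$-approximations are known for intersections of $k$ matroids and for $k$-matchoids~\cite{CK15,CGQ15}. A lower bound of $k$ holds already for matroid intersection with a common independence oracle~\cite{FNSZ22}. For the larger class of $k$-set systems, Buchbinder et al.~\cite{BFLS26} proved a lower bound of $\Omega(k^2)$ against algorithms that store elements explicitly. They also showed that the ratio $O(k)$ is achievable when the elements arrive in random order, and Aggarwal~\cite{A26} improved this to $k+O(1)$.

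Several ingredients of our proofs come from earlier work. Running one unweighted greedy algorithm per weight threshold is the idea of~\cite{CS14}. From~\cite{FH19} we take the greedy merging of solutions from well separated scales, the lemma behind it (Lemma~\ref{lem:extend}), and the use of an extra greedy solution to estimate $\rho$. Discarding thresholds according to the solutions found so far is the idea by which Kazemi et al.~\cite{KMZLK19} obtained linear space under a known cardinality constraint. Randomly shifted geometric scales are standard; see~\cite{ELMS11} for their use in streaming matching. Layered hard instances appear in~\cite{BFLS26}, and hiding a solution as a repeated color appears in~\cite{A26}. Our information argument iterates the usual one for the Index problem. The main additions here are a discarding rule whose losses can be summed over all scales of the unknown $\rho$, a lossless rounding for the merging step, and a family of $k$-extendible systems on which that step is exactly optimal.

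\section{Preliminaries and Notation}\label{sec:prelim}

An \emph{independence system} $(\cN,\cI)$ consists of a finite ground set $\cN$ and a non-empty family $\cI\subseteq2^{\cN}$ that is closed under taking subsets. The members of $\cI$ are called \emph{independent}. A \emph{base} of $E\subseteq\cN$ is an inclusion-wise maximal independent subset of $E$. We write $n=|\cN|$, $\rho=\max_{S\in\cI}|S|$ and $S+u=S\cup\{u\}$.

\begin{definition}
An independence system is \emph{$k$-extendible} if, whenever $S\subseteq T\in\cI$, $u\notin T$ and $S+u\in\cI$, some $Y\subseteq T\setminus S$ with $|Y|\le k$ satisfies $(T\setminus Y)+u\in\cI$.
\end{definition}

The elements arrive one at a time in an adversarial order, each with a weight $w(u)\ge0$. The algorithm learns of an element when it arrives, and it has an oracle that decides whether a given subset of $\cN$ is independent. After the stream ends, it outputs an independent set $T$. It is an \emph{$\alpha$-approximation} if $w(OPT)\le\alpha\cdot\mathbb{E}[w(T)]$ on every input, where $OPT$ is a fixed independent set of maximum weight. It is \emph{semi-streaming} if it uses $O(\rho\polylog n)$ space. Our algorithms ignore every element $u$ with $w(u)=0$ or $\{u\}\notin\cI$, so in their analysis we assume that there are no such elements.

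The \emph{unweighted greedy algorithm} scans a set $E$ and adds each element to its solution if independence is preserved. Started from an independent set $S$, it ends with a base of $S\cup E$. The following is a form of~\cite[Lemma~4.3]{FH19}, and we include its proof for completeness.

\begin{lemma}\label{lem:extend}
Let $S$ and $R$ be independent sets of a $k$-extendible system, and let $B\supseteq S$ be a base of $S\cup R$. Then $|B\setminus S|\ge|R|-k|S|$.
\end{lemma}
\begin{proof}
Insert the elements of $S\setminus R$ into $R$ one at a time. If the current set is $T$ and the next element is $u$, then $(T\cap B)+u\subseteq B$ is independent. Hence, independence can be kept by deleting at most $k$ elements outside $B$. The final set is an independent subset of $S\cup R$ containing $B$, so it equals $B$. Thus $|R\setminus B|\le k|S\setminus R|$, and $|B\setminus S|=|R|-|R\cap S|-|R\setminus B|\ge|R|-k|S|$.
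\end{proof}

Taking $S=B$ gives the property that defines $k$-set systems:
\begin{equation}\label{eq:system}
|R|\le k|B|\quad\text{for every base $B$ of a set $E$ and every independent $R\subseteq E$.}
\end{equation}

We also need to bound the effect of sampling a monotone sequence at regular intervals.

\begin{observation}\label{obs:stretch}
If $\phi(1)\ge\phi(2)\ge\dots\ge0$ and $c\ge1$, then $\sum_{m\ge1}\phi(m)\le c\sum_{m\ge1}\phi(\lfloor c(m-1)\rfloor+1)$.
\end{observation}
\begin{proof}
The left side is $\int_0^\infty\phi(\lfloor t\rfloor+1)\,dt$. On each interval $[c(m-1),cm)$, the integrand is largest at the left endpoint.
\end{proof}

Finally, let us verify the properties of $\alpha_k$ quoted above. The expression under the infimum in~\eqref{eq:alpha} equals $\ln r+k\frac{\ln r}{r-1}$, which is at least $\ln r+k/r\ge1+\ln k$. Hence, $\alpha_k\ge k\ln(ek)$. The choice $r=1+k\ln k$ gives $\alpha_k\le k(\ln k+\ln\ln k+O(1))$ for $k\ge2$. Near $r=1$ the expression is $k+(1-k/2)(r-1)+O((r-1)^2)$, so $\alpha_k\le k^2$, with strict inequality for $k\ge3$. The inequality $\ln r\ge2(r-1)/(r+1)$ shows that $\alpha_2=4$.

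\paragraph{Paper Organization:} Section~\ref{sec:reduction} reduces the problem to constructing a summary of the stream that we call a ladder. Section~\ref{sec:algorithm} constructs a ladder in linear space, which proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Appendix~\ref{app:known} proves Theorem~\ref{thm:known} and the optimality of both space bounds.

\section{Reduction to Ladders}\label{sec:reduction}

In this section we show how to combine independent sets of different sizes into one heavy independent set. A \emph{ladder} $\cL$ is a collection of non-empty independent sets, called \emph{rungs}. Its \emph{height} $H$ is the largest size of a rung. For $1\le m\le H$, let
\[
\beta(m)=\max_{R\in\cL,\ |R|\ge m}\ \min_{u\in R}w(u)\enspace,
\]
and let $R(m)$ be a rung attaining this maximum. For $m>H$, let $\beta(m)=0$. The function $\beta$ is non-increasing, and the \emph{value} of the ladder is $\val(\cL)=\sum_{m\ge1}\beta(m)$.

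\begin{reduction}\label{red:ladder}
Given a non-empty ladder $\cL$ in a $k$-extendible system, one can find an independent set $T$ with
\[
w(T)\ge\frac{k}{\alpha_k}\val(\cL)\qquad\text{and}\qquad w(T)\ge\max_{m\ge1}m\beta(m)\enspace.
\]
This takes deterministic polynomial time and $O(H)$ additional space, and does not require knowledge of $k$.
\end{reduction}

By Lemma~\ref{lem:extend}, a solution of size $s$ can be grown to size $s'$ using any rung of size at least $s'+(k-1)s$. It remains to choose the intermediate sizes. A \emph{plan} is a sequence of integers $0=s_0<s_1<\dots<s_z\le H$, and its \emph{$\kappa$-value} is
\[
\sum_{j=1}^z(s_j-s_{j-1})\cdot\beta\big(s_j+(\kappa-1)s_{j-1}\big)\enspace.
\]
Algorithm~\ref{alg:climb} carries out the best plan for every guess $\kappa$ of $k$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textbf{Ladder Climbing}}\label{alg:climb}
\For{$\kappa=1,\dots,H$}{
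 Find a plan $s_0,\dots,s_z$ of maximum $\kappa$-value, and let $T_\kappa\gets\varnothing$.\;
 \For{$j=1,\dots,z$}{
  Let $m_j\gets s_j+(\kappa-1)s_{j-1}$.\;
  \If{$m_j\le H$}{Extend $T_\kappa$ by running unweighted greedy on $R(m_j)$, stopping once $|T_\kappa|=s_j$.\;}
 }
}
\Return{the heaviest of the sets $T_\kappa$}.
\end{algorithm}

A best plan is a longest path from $0$ in an acyclic graph on $\{0,\dots,H\}$ whose edge lengths can be computed on demand. Dynamic programming finds it in polynomial time and $O(H)$ space. Only the current set $T_\kappa$ and the best earlier one have to be kept, so the algorithm has the claimed complexity.

\begin{lemma}\label{lem:execute}
The weight of the output of Algorithm~\ref{alg:climb} is at least the $k$-value of every plan.
\end{lemma}
\begin{proof}
Suppose that $k\le H$, and consider the iteration $\kappa=k$. The numbers $m_j$ increase, so the indices with $m_j\le H$ form a prefix, and the other indices contribute nothing to the $k$-value. Consider an index $j$ of this prefix, and assume inductively that $|T_k|=s_{j-1}$ before step $j$. By Lemma~\ref{lem:extend}, a complete scan of $R(m_j)$ would add at least $m_j-ks_{j-1}=s_j-s_{j-1}$ elements. Hence, the step adds exactly $s_j-s_{j-1}$ elements, each of weight at least $\beta(m_j)$.

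If $k>H$, then the $k$-value and the $H$-value of a plan both equal $s_1\beta(s_1)$, because in all later terms the argument of $\beta$ exceeds $H$. The first step of the iteration $\kappa=H$ collects at least the maximum of this quantity.
\end{proof}

Plans with $z=1$ give the second guarantee of Reduction~\ref{red:ladder}. For the first guarantee we would like the sizes $s_j$ to grow geometrically, but then they need not be integers. The next lemma shows that this costs nothing. Call $x\in\mathbb{R}_{\ge0}^H$ a \emph{fractional plan} if
\begin{equation}\label{eq:frac}
x_m+k\sum_{i<m}x_i\le m
\end{equation}
holds for every $m$ with $x_m>0$.

\begin{lemma}\label{lem:integral}
For every fractional plan $x$, some plan has $k$-value at least $\sum_mx_m\beta(m)$.
\end{lemma}
\begin{proof}
For $J\subseteq\{1,\dots,H\}$, let $P_J$ be the polytope of non-negative vectors that vanish outside $J$ and obey~\eqref{eq:frac} for all $m\in J$. The set of fractional plans is the union of these polytopes. Choose an inclusion-wise minimal $J$ such that $P_J$ contains a maximizer of $\sum_mx_m\beta(m)$ over this union, and let $x^*$ be an optimal vertex of $P_J$.

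By minimality, $x^*_m>0$ for all $m\in J$. Since $x^*$ is a vertex, all $|J|$ constraints~\eqref{eq:frac} must then be tight. Thus $x^*_m=m-k\sum_{i<m}x^*_i$ for $m\in J$, and $x^*$ is integral by induction on $m$. Write $J=\{m_1<\dots<m_z\}$ and $s_j=x^*_{m_1}+\dots+x^*_{m_j}$. Then $s_j+(k-1)s_{j-1}=m_j\le H$, so these numbers form a plan of $k$-value $\sum_mx^*_m\beta(m)$.
\end{proof}

The following lemma, together with Lemma~\ref{lem:execute}, completes the proof of Reduction~\ref{red:ladder}.

\begin{lemma}
Some plan has $k$-value at least $(k/\alpha_k)\val(\cL)$.
\end{lemma}
\begin{proof}
Fix $r>1$, and let $\psi=(r-1)/(r+k-1)$. For $y\in[0,1)$ and $j\in\mathbb{Z}$, let $a_j=r^{j+y}$. For $1\le m\le H$, define $x_m$ as the sum of $\psi a_j$ over all $j$ with $\lceil a_j\rceil=m$. If $x_m>0$ and $j$ is the largest index in this sum, then
\[
x_m+k\sum_{i<m}x_i\le\psi a_j+k\sum_{i<j}\psi a_i=\psi a_j\Big(1+\frac{k}{r-1}\Big)=a_j\le m\enspace.
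\]
Hence, $x$ is a fractional plan. For a uniformly random $y$,
\[
\mathbb{E}\Big[\sum_mx_m\beta(m)\Big]=\psi\int_{-\infty}^{\infty}r^v\beta(\lceil r^v\rceil)\,dv=\frac{\psi}{\ln r}\int_0^\infty\beta(\lceil t\rceil)\,dt=\frac{\psi}{\ln r}\val(\cL)\enspace.
\]
By Lemma~\ref{lem:integral}, the best plan has at least this $k$-value, for every $r>1$. The supremum of $\psi/\ln r$ over $r>1$ is $k/\alpha_k$.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

In this section we build, in one pass and linear space, a ladder whose value nearly equals the guarantee of the offline greedy algorithm.

\begin{proposition}\label{prop:ladder}
There is a deterministic polynomial time single-pass algorithm that, given only $\eps\in(0,1]$, outputs a ladder $\cL$ with $w(OPT)\le(1+\eps)k\cdot\val(\cL)$. Its space complexity is $O(\rho\,\eps^{-2}\log(2/\eps))$.
\end{proposition}

Since a ladder has height at most $\rho$, Proposition~\ref{prop:ladder} and Reduction~\ref{red:ladder} imply Theorem~\ref{thm:main}.

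Let $\delta=1/\lceil14/\eps\rceil$ and $b=1+\delta$. A \emph{threshold} is an integer power of $b$. Our building block is Algorithm~\ref{alg:sieve}. For every threshold $\theta$, it runs unweighted greedy on the elements of weight at least $\theta$, up to a size limit $M$. It abandons the thresholds that fall below a non-decreasing \emph{floor} $F$. A set raises the floor in proportion to the square of its size. This dependence is strong enough to make the sizes of the surviving sets decay geometrically. It is also weak enough that a small set causes little loss in sieves whose limits are much larger than its size.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\Sieve(M)$}\label{alg:sieve}
Let $F\gets0$. All sets $D_\theta$ start empty, and only non-empty sets are stored.\;
\For{each element $u$ fed to the sieve}{
 Let $\theta$ be the largest threshold that is at most $w(u)$.\;
 \While{$\theta\ge F$}{
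  \If{$|D_\theta|<M$ and $D_\theta+u\in\cI$}{
   Add $u$ to $D_\theta$, and \emph{report} $D_\theta$.\;
   Let $F\gets\max\{F,\ \delta\theta(|D_\theta|/M)^2\}$, and delete every $D_{\theta'}$ with $\theta'<F$.\label{line:floor}\;
  }
  Let $\theta\gets\theta/b$.\;
 }
}
\end{algorithm}

After the first iteration of the inner loop, the set $D_\theta$ examined in it is non-empty, and so $F\ge\delta\theta/M^2$. The loop therefore makes $O(\delta^{-1}\log(M/\delta))$ iterations per element.

The right limit $M$ depends on $\rho$, which is unknown. Algorithm~\ref{alg:ladder} therefore opens a larger sieve each time an unweighted greedy solution doubles in size. Older sieves keep running. The algorithm saves the best reported set of each size in the grid $G=\{\lceil b^j\rceil: j=0,1,2,\dots\}$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textbf{Ladder of Sieves}}\label{alg:ladder}
Let $C\gets\varnothing$ and $\cL\gets\varnothing$.\;
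\For{each arriving element $u$}{
 \If{$C+u\in\cI$}{
  Add $u$ to $C$.\;
  If $|C|=2^\ell$ for an integer $\ell\ge0$, open sieve $\ell$, a copy of $\Sieve(M_\ell)$ with $M_\ell=2^{\ell+1}/\delta$.\;
 }
 Feed $u$ to every open sieve. Whenever a set $D$ with $|D|\in G$ is reported, make a copy of $D$ the unique rung of size $|D|$ in $\cL$, unless $\cL$ has a rung of this size with a larger minimum weight.\;
}
\Return{$\cL$}.
\end{algorithm}

We first bound the space.

\begin{lemma}\label{lem:space}
$\Sieve(M)$ uses $O(M\delta^{-1}\log(1/\delta))$ space, and Algorithm~\ref{alg:ladder} uses $O(\rho\,\delta^{-2}\log(1/\delta))$ space.
\end{lemma}
\begin{proof}
After each execution of Line~\ref{line:floor} of the sieve, every stored set satisfies $\theta\ge F$ and
\[
|D_\theta|\le M\cdot\min\Big\{1,\sqrt{F/(\delta\theta)}\Big\}\enspace.
\]
There are at most $1+\log_b(1/\delta)$ thresholds in $[F,F/\delta)$, and each holds at most $M$ elements. The larger thresholds hold at most $M\sum_{i\ge0}b^{-i/2}=O(M/\delta)$ elements in total. This proves the first claim.

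Sieve $\ell$ is opened only if $2^\ell\le\rho$, so the limits of the open sieves add up to at most $4\rho/\delta$. The rungs have distinct sizes in $G\cap[1,\rho]$, and these add up to $O(\rho/\delta)$. Finally, $|C|\le\rho$.
\end{proof}

We turn to the value of the ladder. For $m\ge1$, let $\gamma(m)$ be the largest $\theta$ for which some sieve reported a set $D_\theta$ of size $m$, or $0$ if there is none. Sets grow one element at a time, so $\gamma$ is non-increasing. Let $\Gamma=\sum_{m\ge1}\gamma(m)$. The next lemma shows that little is lost by saving only the sizes in $G$.

\begin{lemma}\label{lem:grid}
$\Gamma\le b\cdot\val(\cL)$.
\end{lemma}
\begin{proof}
Given $m\ge1$, let $j\ge0$ be minimal with $b^j>m-1$, and let $m'=\lceil b^j\rceil\in G$. If $m=1$ then $m'=1$, and otherwise $b^j\le b(m-1)$. In both cases $m\le m'\le\lfloor b(m-1)\rfloor+1$. If $\gamma(m')>0$, then $\cL$ has a rung of size $m'$ whose weights are all at least $\gamma(m')$. Therefore, $\beta(m)\ge\gamma(m')\ge\gamma(\lfloor b(m-1)\rfloor+1)$. Now apply Observation~\ref{obs:stretch}.
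\end{proof}

A sieve that sees many heavy elements of $OPT$ either reports a large heavy set or has a high floor.

\begin{lemma}\label{lem:sieve}
Suppose that a copy of $\Sieve(M)$ is fed more than $k(m-1)$ elements of $OPT$ of weight at least $h>0$, where $1\le m\le M$. If $F$ is its final floor, then $h\le b\cdot\max\{\gamma(m),F\}$.
\end{lemma}
\begin{proof}
Let $\theta$ be the threshold in $(h/b,h]$. If $\theta<F$, we are done. Otherwise, $D_\theta$ was never deleted, and every element of weight at least $\theta$ fed to the sieve was considered for it. If $D_\theta$ ended with at most $m-1$ elements, it never reached the limit $M$, and so it is a base of the set of these elements. This contradicts~\eqref{eq:system}. Hence, $D_\theta$ reached size $m$, and $\gamma(m)\ge\theta$.
\end{proof}

Let $F_\ell$ be the final floor of sieve $\ell$, with $F_\ell=0$ if this sieve was never opened. The following lemma bounds the losses of all the sieves together, with no dependence on their number.

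\begin{lemma}\label{lem:floors}
$\sum_{\ell\ge0}M_\ell F_\ell\le4\delta\,\Gamma$.
\end{lemma}
\begin{proof}
If $F_\ell>0$, then $F_\ell=\delta\theta d^2/M_\ell^2$ for a reported set $D_\theta$ of some size $d\le M_\ell$. Since $\gamma(m)\ge\theta$ for all $m\le d$, we have $\theta d^2\le2\sum_{m\le M_\ell}m\gamma(m)$. Consequently,
\[
\sum_{\ell\ge0}M_\ell F_\ell\le2\delta\sum_{m\ge1}m\gamma(m)\sum_{\ell:\,M_\ell\ge m}\frac1{M_\ell}\le2\delta\sum_{m\ge1}m\gamma(m)\cdot\frac2m=4\delta\,\Gamma\enspace,
\]
where the second inequality holds because $M_{\ell+1}=2M_\ell$.
\end{proof}

We can now complete the proof of Proposition~\ref{prop:ladder}.

\begin{lemma}
$w(OPT)\le(1+\eps)k\cdot\val(\cL)$.
\end{lemma}
\begin{proof}
Let $o_i$ be the $i$-th largest weight in $OPT$, with $o_i=0$ for $i>|OPT|$, and let $h(m)=o_{\lfloor kb(m-1)\rfloor+1}$. By Observation~\ref{obs:stretch}, $w(OPT)\le kb\sum_mh(m)$.

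Fix $m\ge1$, and let $\ell=\ell(m)$ be the largest integer $\ell\ge0$ with $2^\ell-1\le\delta(m-1)$. By maximality, $m<1+(2^{\ell+1}-1)/\delta\le M_\ell$. We claim that
\begin{equation}\label{eq:h}
h(m)\le b\big(\gamma(m)+F_{\ell(m)}\big)\enspace.
\end{equation}
Assume $h(m)>0$, so that $OPT$ has more than $kb(m-1)$ elements of weight at least $h(m)$. The elements not fed to sieve $\ell$ form a prefix of the stream (the entire stream, if the sieve is never opened). At the end of this prefix, $C$ is a base of it of size at most $2^\ell-1$. By~\eqref{eq:system}, the prefix contains at most $k\delta(m-1)$ elements of $OPT$. Hence, sieve $\ell$ is opened and is fed more than $k(m-1)$ elements of $OPT$ of weight at least $h(m)$. Lemma~\ref{lem:sieve} now gives~\eqref{eq:h}.

At most $M_\ell$ values of $m$ have $\ell(m)=\ell$. Summing~\eqref{eq:h} and using Lemmas~\ref{lem:floors} and~\ref{lem:grid}, we get
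\[
w(OPT)\le kb^2\Big(\Gamma+\sum_{\ell\ge0}M_\ell F_\ell\Big)\le kb^3(1+4\delta)\val(\cL)\enspace.
\]
Finally, $b^3(1+4\delta)\le e^{7\delta}\le e^{\eps/2}\le1+\eps$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. We construct a $k$-extendible system with a few \emph{special} elements hidden among many \emph{decoys}. The special elements form a heavy independent set, but an algorithm with little memory cannot retain any of them. The decoys can be combined only in the manner of the plans of Section~\ref{sec:reduction}.

Fix $k\ge2$ and $1\le\alpha<\alpha_k$. Choose $\eta>0$ such that $1/\eta$ is an integer and $(1+\eta)^2\alpha<\alpha_k$. Then choose an integer $L$ large enough that
\begin{equation}\label{eq:L}
\frac{kL\eta}{(1+\eta)^2\alpha}>3+\frac{kL\eta}{\alpha_k}\enspace.
\end{equation}
Define the integers
\[
t_i=L\eta^{-L}(1+\eta)^i\quad(0\le i\le L)\enspace,\qquad q_i=k(t_i-t_{i-1})\quad(1\le i\le L)\enspace,
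\]
and let $q=\sum_iq_i$ and $\rho_0=kt_L$. All these numbers depend only on $k$ and $\alpha$. Let $N$ be a large integer and $n=qN$. (Other stream lengths are obtained by appending elements that belong to no independent set.)

\paragraph{The stream.} There are $L$ \emph{levels}, which arrive in the order $L,L-1,\dots,1$. An element $u$ of level $i$ has \emph{capacity} $t(u)=t_i$ and weight $1/t_i$, so the light elements come first. Level $i$ consists of $q_i$ consecutive \emph{groups} of $N$ elements. One uniformly random position in each group holds a special element, and the other positions hold decoys.

Every element has a \emph{color} and a \emph{tag}, both in $\{1,\dots,n^3\}$. The special elements of level $i$ share one uniformly random color $c_i$. The colors of the decoys and all the tags are uniformly random. All these random choices are independent. An element of level $i$ is the string consisting of its group's number in the stream, its color, its tag, and the \emph{list} $(c_{i+1},\dots,c_L)$. It has $O(\log n)$ bits. Note that $c_i$ is announced as soon as level $i$ is over, while the tags are never announced.

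The stream is \emph{proper} if $c_1,\dots,c_L$ and the colors of the decoys are all distinct. At most $n$ colors are drawn, so the stream is proper with probability at least $1-1/n$.

\paragraph{The constraint.} Consider a proper stream. The \emph{load} of a set $Z$ is
\[
\lambda(Z)=|Z|+(k-1)\cdot(\text{number of distinct colors of elements of }Z)\enspace.
\]
Adding an element to a set raises its load by $1$ or by $k$. A \emph{schedule} of $Z$ is an ordered partition of $Z$ into non-empty \emph{steps} $P_1,\dots,P_z$ such that, writing $A_j=P_1\cup\dots\cup P_{j-1}$, each step is of one of two kinds.
\begin{itemize}
\item A \emph{batch} is a set $P_j$ with $\lambda(A_j)+|P_j|\le t(v)$ for every $v\in P_j$.
\item A \emph{solo step} is a singleton $P_j=\{v\}$, where $v$ is special and $\lambda(A_j+v)\le k\cdot t(v)$.
\end{itemize}
A set is independent if it has a schedule. The empty set has the empty schedule. Observe that the validity of a step depends on the earlier steps only through their union.

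\begin{lemma}\label{lem:isext}
For every proper stream, the above sets form a $k$-extendible system with $\rho\le\rho_0$.
\end{lemma}
\begin{proof}
The load is monotone, so deleting elements from a schedule, and dropping empty steps, leaves a schedule. Thus, we have an independence system. The condition on the last step shows that an independent set has at most $kt_L$ elements.

Let $S\subseteq T$ and $u\notin T$, where $T$ and $S+u$ are independent. If $|T\setminus S|\le k$, take $Y=T\setminus S$. Otherwise, list the elements of $T$ in the order of a schedule $P_1,\dots,P_z$, and let $Y$ consist of the first $k$ elements of $T\setminus S$. Let $P_j$ be the step containing the last of them. Then $A_j\setminus Y\subseteq S$, so $(A_j\setminus Y)+u$ has a schedule. We claim that it can be continued with the steps $P_j\setminus Y,P_{j+1},\dots,P_z$, omitting the first if it is empty.

If $P_j\setminus Y$ is non-empty, then $P_j$ has at least two elements, and so it is a batch. The set $P_j\setminus Y$ remains a valid batch because
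\[
\lambda((A_j\setminus Y)+u)+|P_j\setminus Y|\le\lambda(A_j)-|Y\cap A_j|+k+|P_j|-|Y\cap P_j|=\lambda(A_j)+|P_j|\enspace.
\]
The later steps remain valid because $\lambda((Z\setminus Y)+u)\le\lambda(Z)-k+k=\lambda(Z)$ whenever $Y\subseteq Z\subseteq T$. Hence, $(T\setminus Y)+u$ is independent.
\end{proof}

Next, we compare the special elements with the decoys.

\begin{lemma}\label{lem:gap}
For every proper stream, $w(OPT)\ge kL\eta/(1+\eta)$, while every independent set of decoys has weight at most $2+kL\eta/\alpha_k$.
\end{lemma}
\begin{proof}
The special elements of levels $1,\dots,i$ have load $k(t_i-t_0)+(k-1)i\le kt_i$, since $t_0\ge L$. Thus, all the special elements can be scheduled by solo steps in increasing order of level. Their weight is $\sum_iq_i/t_i=kL\eta/(1+\eta)$.

A schedule $P_1,\dots,P_z$ of a set of decoys consists of batches. Let $s_j=|P_1|+\dots+|P_j|$ and $s_0=0$. Decoys have distinct colors, so $\lambda(A_j)=ks_{j-1}$, and each element of $P_j$ has capacity at least $s_j+(k-1)s_{j-1}$. In particular, $s_z\le t_L$ and
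\[
w(P_j)\le\frac{s_j-s_{j-1}}{s_j+(k-1)s_{j-1}}\le1\enspace.
\]
For $j\ge2$, plugging $r=s_j/s_{j-1}$ into~\eqref{eq:alpha} shows that this fraction is at most $(k/\alpha_k)\ln(s_j/s_{j-1})$.

The batches with $s_j\le t_0$ have total weight at most $1$, because no weight exceeds $1/t_0$. The first batch with $s_j>t_0$ has weight at most $1$. For the remaining batches the logarithms telescope, and their total weight is at most $(k/\alpha_k)\ln(t_L/t_0)\le kL\eta/\alpha_k$.
\end{proof}

The definition of a schedule refers to the special elements, so the oracle might seem to reveal them. The next lemma shows that an algorithm can answer its own queries.

\begin{lemma}\label{lem:public}
There is a predicate on sets of strings, not depending on the random choices, that decides independence correctly for every subset of every proper stream.
\end{lemma}
\begin{proof}
Say that $v\in Z$ is \emph{exposed} in $Z$ if its color is the color of another element of $Z$, or appears in the list of an element of $Z$. The predicate accepts $Z$ if it has a schedule in which the word ``special'' in the definition of a solo step is replaced by ``exposed in $Z$''. This depends only on the strings in $Z$. In a proper stream every exposed element is special, so every accepted set is independent.

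Conversely, let $Z$ be independent. Suppose that a special element $v\in Z$ is not exposed. Then $Z$ contains no element of a smaller level, and no other special element of the level of $v$. Hence, $v$ has the smallest capacity in $Z$, and all the other special elements of $Z$ are exposed. It therefore suffices to repair a schedule in which this one element $v$ makes a solo step.

Let $A$ be the set scheduled before $v$, and let $B$ consist of $v$ and the decoys of $A$. The colors in $B$ are distinct, so
\[
k|B|=\lambda(B)\le\lambda(A+v)\le k\cdot t(v)\enspace.
\]
As $t(v)$ is the smallest capacity, $B$ is a valid first batch. The elements of $A\setminus B$ are exposed, and they can follow in solo steps because the load stays at most $\lambda(A+v)\le k\cdot t(v)$. We have now scheduled $A+v$, and the rest of the original schedule can follow unchanged.
\end{proof}

From now on, the oracle answers according to this predicate. After its random bits are fixed, an algorithm with $\mu$ bits of memory is a machine with at most $2^\mu$ states. Its next state is a function of its state, the position in the stream and the arriving string, and its output is a function of its final state. We let the machine run on improper streams too, completing undefined transitions arbitrarily. We also replace any output of more than $\rho_0$ strings by the empty set. This does not affect proper streams.

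\begin{lemma}\label{lem:info}
The output of such a machine contains a special element with probability at most $q\big(\sqrt{\mu/N}+\rho_0/n^3\big)$.
\end{lemma}
\begin{proof}
We do not condition on the stream being proper. Fix a level $i$ and all the random choices of the levels that arrive before it. For $0\le a\le q_i$, let $\sigma_a$ be the state after $a$ groups of level $i$, let $\tau_1,\dots,\tau_a$ be the tags of the special elements in these groups, and let
\[
W_a=(\sigma_a,c_i,\tau_1,\dots,\tau_a)\enspace.
\]
Call a distribution of such tuples \emph{ideal} if its coordinates are mutually independent and all but the first are uniform. We claim that $W_a$ is within total variation distance $a\sqrt{\mu/N}$ of an ideal distribution. This holds for $a=0$, since $\sigma_0$ is fixed.

The tuple $W_a$ is obtained from $W_{a-1}$ by a randomized map, which generates group $a$ from $c_i$ and runs the machine on it. Such a map cannot increase total variation distance. By the triangle inequality, it suffices to show that if $W_{a-1}$ is ideal, then $W_a$ is within distance $\sqrt{\mu/N}$ of an ideal distribution.

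Let $X_1,\dots,X_N$ be the (color, tag) pairs of group $a$, and let $J$ be the special position, so that $(c_i,\tau_a)=X_J$. When $W_{a-1}$ is ideal, $c_i$ is uniform given $\sigma_{a-1},\tau_1,\dots,\tau_{a-1}$ and $J$. Hence, $X_1,\dots,X_N$ are independent and uniform given these variables. The state $\sigma_a$ is a function of $\sigma_{a-1}$ and $X_1,\dots,X_N$. It follows that $J$, $(\tau_1,\dots,\tau_{a-1})$ and $(\sigma_a,X_1,\dots,X_N)$ are mutually independent. By the independence of the pairs $X_j$, the mutual information, in bits, satisfies
\[
\sum_{j=1}^NI(\sigma_a;X_j)\le I(\sigma_a;X_1,\dots,X_N)\le\mu\enspace.
\]
By Pinsker's inequality, $(\sigma_a,X_j)$ is within distance $\sqrt{I(\sigma_a;X_j)}$ of the product of the distribution of $\sigma_a$ and the uniform distribution. Averaging over $j$ and using the concavity of the square root, $(\sigma_a,X_J)$ is within distance $\sqrt{\mu/N}$ of this product. Adjoining the independent uniform tags $\tau_1,\dots,\tau_{a-1}$ proves the claim.

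The rest of the stream depends on level $i$ only through $c_i$, so the output is a randomized function of $(\sigma_{q_i},c_i)$. Under an ideal distribution it is independent of the tags $\tau_1,\dots,\tau_{q_i}$, and thus it contains a string carrying one of them with probability at most $q_i\rho_0/n^3$. Under the true distribution, this probability is larger by at most $q_i\sqrt{\mu/N}$. A union bound over the levels proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that an $\alpha$-approximation algorithm uses $\mu\le n/(4q^3\rho_0^2)$ bits, where $n$ is large. Run it on the random stream. Let $V$ be the weight of its output if the stream is proper, and $0$ otherwise. By Lemmas~\ref{lem:isext} and~\ref{lem:gap},
\[
\mathbb{E}[V]\ge\Big(1-\frac1n\Big)\frac{kL\eta}{(1+\eta)\alpha}\ge\frac{kL\eta}{(1+\eta)^2\alpha}\enspace.
\]
On the other hand, every independent set has weight at most $\rho_0$, and Lemma~\ref{lem:info} holds for every choice of the algorithm's random bits. Together with Lemma~\ref{lem:gap} and $\sqrt{\mu/N}\le1/(2q\rho_0)$, this gives
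\[
\mathbb{E}[V]\le2+\frac{kL\eta}{\alpha_k}+\rho_0q\Big(\sqrt{\mu/N}+\frac{\rho_0}{n^3}\Big)\le3+\frac{kL\eta}{\alpha_k}\enspace.
\]
The two bounds contradict~\eqref{eq:L}.
\end{proof}

\section{Conclusion}

We have shown that $\alpha_k$ is the exact threshold for maximizing a linear function over a $k$-extendible system in one pass. Every larger ratio is achievable deterministically in $O(\rho)$ space, and every smaller ratio requires memory linear in the length of the stream.

Three questions remain. The first is the best dependence of the space on $\eps$. The second is whether linear space, and an exact ratio, can also be obtained for submodular objectives. The third arises because our lower bound uses the fact that the ground set is revealed by the stream. We do not know whether $\alpha_k$ remains the threshold when the entire system is known in advance, computation is unbounded, and only the weights are streamed.

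\appendix
\section{Algorithm for a Known Rank Bound}\label{app:known}

In this appendix we prove Theorem~\ref{thm:known}, and then explain why neither of our space bounds can be improved for constant $\eps$. We keep the notation of Section~\ref{sec:algorithm}.

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Modify Algorithm~\ref{alg:ladder} by dropping the set $C$ and feeding the whole stream to one sieve with limit
\[
M=\Big\lceil\frac{\bar\rho}{\delta k\ln(ek)}\Big\rceil\enspace.
\]
Let $T$ be the result of applying Reduction~\ref{red:ladder} to the ladder obtained. By Lemma~\ref{lem:space}, the sieve takes $O(M\delta^{-1}\log(1/\delta))$ space. The ladder takes $O(M/\delta)$ space and the reduction takes $O(M)$, so the total is as claimed.

Let $F$ be the final floor, and let $Q=\max_mm\gamma(m)$. Since $\gamma$ is non-increasing, $Q\le\Gamma$. We have $F=\delta\theta d^2/M^2$ for some $d\le M$ and $\theta\le\gamma(d)$, and thus $MF\le\delta Q$. Moreover, for each $m$ the grid $G$ contains a size $m'$ with $m/b\le m'\le m$, and $\beta(m')\ge\gamma(m')\ge\gamma(m)$. Reduction~\ref{red:ladder} and Lemma~\ref{lem:grid} therefore give
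\[
Q\le b\cdot w(T)\qquad\text{and}\qquad k\Gamma\le b\alpha_k\cdot w(T)\enspace.
\]

By Lemma~\ref{lem:sieve}, $o_{k(m-1)+1}\le b\max\{\gamma(m),F\}$ for every $m\le M$. Hence, the $kM$ heaviest elements of $OPT$ have total weight at most $kb(\Gamma+MF)\le kb(1+\delta)\Gamma$. There are at most $\bar\rho\le\delta\alpha_kM$ other elements in $OPT$, and each has weight at most $b\max\{\gamma(M),F\}\le bQ/M$. Altogether,
\[
w(OPT)\le kb(1+\delta)\Gamma+\delta\alpha_kbQ\le b^2(1+2\delta)\alpha_k\cdot w(T)\le(1+\eps)\alpha_k\cdot w(T)\enspace.\qedhere
\]
\end{proof}

Space is measured here, as in~\cite{FH19}, by counting stored elements, including those of a set that is being queried or output.

\begin{observation}\label{obs:space}
Consider a deterministic $\alpha$-approximation algorithm for $k$-extendible systems. If it is given no bound on $\rho$, then for every value of $\rho$ it queries a set of more than $\rho$ elements on some instance with that value. If it is given the bound $\bar\rho$, then on some instance it outputs at least $\bar\rho/\alpha$ elements.
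\end{observation}
\begin{proof}
Take $n>\alpha\rho$ elements of unit weight, and let the independent sets be the sets of size at most $\rho$. If the algorithm never queries a larger set, then it behaves identically on the instance in which all sets are independent. There its output has weight at most $\rho<n/\alpha$, a contradiction. For the second claim, take $\bar\rho$ elements of unit weight with all sets independent. All these systems are $1$-extendible, and so they are $k$-extendible for every $k$.
\end{proof}

\end{document}
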